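# Re-solving risk-averse multistage programs: when inconsistency is worse than risk neutrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk measures of total cost are usually inconsistent, so a decision maker who re-solves the model in every stage does not carry out the policy it first recommended. We determine what is carried out instead, and what it costs over a long horizon $T$. The problems are stationary and Markov, with Lipschitz transition densities bounded above and below, bounded Lipschitz costs perturbed by independent Gaussian noise, and the risk-neutral relative value as terminal cost. The risk measure is any law-invariant coherent measure that is finite on $L^1$, other than the expectation. Suppose that a deviation $d$ from the risk-neutral decision raises the mean by order $|d|^m$ and can lower the variance by order $|d|$. Judged by the decision maker's own risk measure, re-solving is eventually worse than ignoring risk if $1<m<3$, and better if $m>3$. In the smooth case $m=2$ the loss is asymptotic to an explicit multiple of $\log T$. The same formulas hold for a decision maker who anticipates her later deviations. For $m\ge2$ we also find an asymptotically optimal way to vary the degree of risk aversion while re-solving.

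**Keywords:** Stochastic programming; risk aversion; consistency; rolling horizon; stochastic dominance

## 1 Introduction

A multistage stochastic program is seldom executed as solved. The user implements the first decision, observes new data and solves again. Under the expected value this procedure is harmless, by Bellman's principle. Under a risk measure of total cost, the policy that is implemented can differ from every policy that was computed.

Homem-de-Mello and Pagnoncelli (2016) formalize this issue through an *inherited optimality property*. They show on a three-stage inventory problem that the Conditional Value-at-Risk (CVaR) of total cost violates it. They also point to the prevalence of rolling-horizon implementation, let risk aversion vary between stages, and compare solutions by stochastic dominance. The difficulty is not special to CVaR: among law-invariant coherent measures of total cost, essentially only the expectation and the worst case are consistent (Kupper and Schachermayer, 2009; Shapiro, 2012). Such results show that the plan may be abandoned, but they do not say whether this matters. One might expect that a user who minimizes CVaR in every stage keeps at least part of the protection that CVaR was meant to provide.

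The distinction between decision makers who re-solve naively and those who anticipate their own behavior is due to Strotz (1955). Rudloff et al. (2014) define the gap between planned and implemented CVaR policies and compute it for portfolio problems. Chen and Zhou (2022) show that naive mean–variance policies are inefficient, and Zhang (2023) gives examples in which naive or anticipating strategies are dominated. Closest to our mechanism is the finding of Kronborg and Steffensen (2015) that an anticipating mean–standard deviation investor in a Black–Scholes market takes no risk at all. These works treat particular models. For general Markov problems, the optimal policy can be obtained by adding accumulated cost to the state (Bäuerle and Ott, 2011; Bäuerle and Glauner, 2021; Chávez and Li, 2026). We know of no corresponding description of the re-solved policy or of its long-horizon performance.

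We give such a description under the assumptions of Section 2. The problem is stationary and uniformly mixing, its costs contain a Gaussian term of arbitrarily small variance, and its terminal cost is the risk-neutral relative value. The risk measure $\rho\neq\mathbb E$ is law-invariant, coherent and finite on $L^1$. We prove that, to leading order, re-solved decisions depend on $\rho$ only through its value at a standard normal variable.

Their performance is governed by the order $m$ at which the mean cost grows around the risk-neutral decision. For $m>1$ we assume that variance can be reduced at first order, in the sense of (A3) below. We then obtain the following, for naive and anticipating decision makers alike.

| Growth order | Risk of the re-solved policy minus risk of the risk-neutral policy |
|---|---|
| $m=1$ | bounded, with nonnegative lower limit |
| $1<m<2$ | bounded, with positive lower limit |
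| $m=2$ | positive, of order $\log T$ |
| $2<m<3$ | positive, of order $T^{(m-2)/(2m-2)}$ |
| $m>3$ | negative, of order $T^{(m-2)/(2m-2)}$ |

The leading constants in the last three rows are explicit. The case $m=2$ is that of a smooth nondegenerate optimum. There the loss occurs on every instance that meets the assumptions, and every risk measure in our class agrees on its leading term.

The main difficulty is one of precision. With $n$ stages left, the optimal policy depends on the history and the objective is not smooth. We must nevertheless isolate the effect of its first decision, which for $m=2$ is of order $1/n$. We use three classical ideas: Lindeberg's method with a Poisson corrector, differentiation by shifting Gaussian noise (Bismut, 1984), and the use of a Bellman equation to turn one-sided curvature bounds into two-sided ones (Krylov, 1980).

Section 2 defines the model and the two ways of re-solving, and Section 3 illustrates them. Section 4 collects estimates for the risk-neutral policy. Section 5 identifies the re-solved decisions, Section 6 evaluates them, and Section 7 concludes.

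## 2 Re-solving

### 2.1 Problem formulation

Let $(\mathcal S,\mu)$ be a standard Borel probability space and let $\mathcal X$ be a compact subset of a Euclidean space. In stage $t$ the decision maker observes $s_t\in\mathcal S$ and chooses $x_t\in\mathcal X$. The next state has density $g(\cdot\mid s_t,x_t)$ with respect to $\mu$, and the cost is

$$Z_t=f(s_t,x_t,s_{t+1})+\sigma_0\epsilon_t .$$

Here $\sigma_0>0$, and $\epsilon_t$ is standard normal and independent of the past and of $s_{t+1}$. A *policy* may use the whole history and an independent random seed.

**(A1)** The functions $f$ and $g$ are Borel and uniformly Lipschitz in $x$. Moreover, $f$ is bounded and $g_0\le g\le 1/g_0$ for some $g_0\in(0,1)$.

Write $P_xv(s)=\int v(s')g(s'\mid s,x)\,\mu(ds')$, $\operatorname{sp}v=\sup v-\inf v$ and $\theta=1-g_0$. Then

$$\sup_{s,x}P_xv(s)-\inf_{s,x}P_xv(s)\le\theta\operatorname{sp}v. \tag{2.1}$$

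The risk-neutral Bellman operator therefore contracts the span, and there are a number $\lambda$ and a bounded Borel function $h$ such that

$$\lambda+h(s)=\min_x\mathbb E[f(s,x,s')+h(s')\mid s,x].$$

We charge the terminal cost $h(s_{T+1})$. Up to a constant, the total cost is then

$$S_T=Y_1+\dots+Y_T,\qquad Y_t=Z_t+h(s_{t+1})-h(s_t)-\lambda .$$

Put $\Delta(s,x)=\mathbb E[Y\mid s,x]\ge0$, and let $x^*(s)$ be a decision with $\Delta(s,x^*(s))=0$. We write $r=|x-x^*(s)|$.

**(A2)** There are $m\ge1$ and $c_0>0$ such that $\Delta(s,x)\ge c_0r^m$ for all $s,x$.

Assumptions (A1) and (A2) are in force throughout. The *risk-neutral policy* always uses $x^*$. We denote its total cost by $S_T^*$, its transition operator by $P$ and its invariant law by $\pi$. By (A1), every transition law lies between $g_0^2\pi$ and $g_0^{-2}\pi$.

Let $v^*(s)=\mathbb E[Y^2\mid s,x^*(s)]$, $\sigma^2=\pi v^*$ and $k=\sum_{i\ge0}P^i(v^*-\sigma^2)$. The effect of one decision on the accumulated variance is measured by

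$$w(s,x)=\mathbb E[Y^2+k(s')\mid s,x]-k(s)-\sigma^2 .$$

Both $\Delta$ and $w$ vanish at $x^*$, so $\Delta+|w|=O(r)$. We invoke the following assumption only where stated.

**(A3)** We have $m>1$. With $q=m/(m-1)$, the limit

$$K(s)=\lim_{\gamma\downarrow0}\ \gamma^{-q}\max_x\Big\{-\Delta(s,x)-\frac\gamma2w(s,x)\Big\}$$

exists uniformly in $s$, and $\bar K:=\pi K>0$.

By (A2), $K$ is bounded. As an example, suppose that $m=2$ and that, uniformly in $s$, the point $x^*(s)$ is interior, $\Delta=\frac12d^\top Hd+o(|d|^2)$ and $w=b^\top d+o(|d|)$, where $d=x-x^*(s)$. Then $K=\frac18b^\top H^{-1}b$, and (A3) holds unless $b=0$ almost everywhere.

### 2.2 Risk measures

Let $\mathcal R_\kappa$ be the class of functionals

$$\rho(Z)=\max_{\phi\in\mathcal A}\rho_\phi(Z),\qquad \rho_\phi(Z)=\int_0^1F_Z^{-1}(u)\phi(u)\,du .$$

Here $\mathcal A$ is a nonempty, convex, $L^1$-compact set of nondecreasing functions $\phi:[0,1]\to[0,\kappa]$ with integral one. Every real-valued law-invariant coherent risk measure on $L^1$ of an atomless space belongs to some $\mathcal R_\kappa$ (Kusuoka, 2001; Shapiro, 2013). This includes CVaR, mean–CVaR, mean–semideviation of order one and coherent expectiles.

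We call $\phi$ *active* at $Z$ if it attains the maximum. The letter $N$ denotes a standard normal variable and $\Phi$ its distribution function. We set

$$c=\rho(N),\qquad \gamma_n=\frac{c}{\sigma\sqrt n}.$$

We have $c>0$ unless $\rho=\mathbb E$.

Define the convex, nondecreasing, $\kappa$-Lipschitz function $\psi_{\phi,Z}(y)=\int_0^y\phi(F_Z(z))\,dz$. The number $\rho_\phi(Z)$ is the mean of the distribution function $\int_0^{F_Z}\phi$. Convexity of $u\mapsto\int_0^u\phi$ therefore gives

$$\rho_\phi(Z')-\rho_\phi(Z)\le\int\phi(F_Z)(F_Z-F_{Z'})\,dz=\mathbb E\psi_{\phi,Z}(Z')-\mathbb E\psi_{\phi,Z}(Z). \tag{2.2}$$

### 2.3 Rolling and credible plans

By translation invariance, past costs drop out of the conditional problem. With $n$ stages left and current state $s$, that problem is

$$\min\ \rho(Y_1+\dots+Y_n)\quad\text{over all policies with }s_1=s. \tag{$\mathcal P_n$}$$

A *rule* is a universally measurable kernel $\delta(dx\mid s)$. A *plan* is a sequence of rules $\delta_1,\delta_2,\dots$, where $\delta_n$ is used when $n$ stages remain.

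**Definition 2.1.** *A plan is* rolling *if, for all $n$ and $s$, $\delta_n(\cdot\mid s)$ is the law of the first decision of an optimal policy for $(\mathcal P_n)$. It is* credible *if, for all $n$ and $s$, $\delta_n(\cdot\mid s)$ minimizes the objective of $(\mathcal P_n)$ over all laws of the first decision, given that $\delta_{n-1},\dots,\delta_1$ are used afterwards.*

**Remark 1:** Both kinds of plan exist, by the standard compactness and selection theorems (Schäl, 1975; Bertsekas and Shreve, 1978). Our results apply to every such plan. We allow randomization because it can lower a general $\rho$. It cannot lower CVaR or any other single $\rho_\phi$, which is concave under mixing by (2.2). For those measures, nonrandomized optimal solutions qualify.

## 3 An inventory problem

In each stage a seller buys $x\in[0,2]$ units of a perishable product at unit cost 1 and sells them at price 2. Demands $\xi$ are independent, with distribution function

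$$\tfrac12+\tfrac12\operatorname{sgn}(z-1)|z-1|^{m-1},\qquad 0\le z\le2,$$

for some $m>1$. Demand is uniform when $m=2$ and bimodal when $m>2$. Take the last demand as the state, so that $g\equiv1$ and $f=x-2\min(x,\xi)$.

Here $x^*=1$ and $\Delta=|d|^m/m$, where $d=x-1$. The derivative of $\operatorname{Var}f$ is $8\,\mathbb P(\xi>x)\,\mathbb E(x-\xi)_+$, so $w=2d/q+o(d)$. Hence (A1)–(A3) hold with $K=q^{-q-1}$, and every exponent $m>1$ occurs.

The following heuristic explains the results. Suppose that the remaining cost were normal and that later decisions were fixed near $x^*$. The objective would then be about $\Delta+c\sqrt{n\sigma^2+w}$ plus a constant, and the seller would minimize $\Delta+\gamma_nw/2$. Thus she buys variance reduction at the price $\gamma_n/2$, although her original objective values it at only $\gamma_T/2$. She overpays more and more as the end approaches.

For uniform demand, $\sigma^2=5/12+\sigma_0^2$. Theorem 6.2 shows that re-solving raises the risk of her total cost by $(1+o(1))\,c^2\log T/(8\sigma^2)$, compared with always ordering one unit. For $\mathrm{CVaR}_{0.95}$ we have $c\approx2.06$.

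## 4 Estimates for the risk-neutral policy

Constants $C$, and those implied by $O(\cdot)$, depend only on the model and on $\kappa$. The notation $\tilde O$ also allows a fixed power of $\log(2n)$, where $n$ is the horizon under discussion. Norms are supremum norms. Put

$$\bar m=\max(m,2),\qquad\beta=\frac1{2(\bar m-1)}\in\big(0,\tfrac12\big].$$

Since $r$ is bounded, $\Delta\ge r^{\bar m}/C$. We shall often use

$$\max_{r\ge0}\{ar-r^{\bar m}/C\}=O(a^{1+2\beta}). \tag{4.1}$$

Let $\hat Y_t=Y_t-\sigma_0\epsilon_t$, which is bounded by a constant $M$. Let $\hat S_t=\hat Y_1+\dots+\hat Y_t$ and $\hat\sigma^2=\sigma^2-\sigma_0^2$. Along a policy we write $\Delta_t,w_t,r_t$ for the values at $(s_t,x_t)$.

For a function $W(s,y)$ of the state and the accumulated cost, $\partial$ denotes differentiation in $y$, and

$$L_xW(s,y)=\mathbb E[W(s',y+Y)\mid s,x].$$

We write $L$ when $x=x^*(s)$ and $L_\delta$ when $x$ is drawn from a rule $\delta$. A hat on an operator means that $\hat Y$ replaces $Y$.

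Let $\Gamma_\tau$ be convolution in $y$ with the centered normal law of variance $\tau$. It commutes with these operators, and $L_x=\hat L_x\Gamma_{\sigma_0^2}$. For bounded $G$ we have $\|\partial^i\Gamma_\tau G\|\le C_i\tau^{-i/2}\|G\|$.

Assumption (A1) gives two bounds:

$$|(\hat L_x-\hat L)W(s,y)|\le Cr\sup_{s',\,|z|\le M}(|W|+|\partial W|)(s',y+z), \tag{4.2}$$

$$|(L_x-L)W(s,y)|\le Cr\,\pi\big(L^2|W|(\cdot,y)\big). \tag{4.3}$$

The first is immediate. For the second, compare densities at the increment $z$. Those of $L_x$ and $L$ differ by at most $Cr(1+|z|)e^{-(|z|-M)_+^2/2\sigma_0^2}$, while that of $L^2$ is at least $C^{-1}e^{-(|z|+2M)^2/4\sigma_0^2}$.

**Lemma 4.1.** *Let $\chi:\mathbb R\to\mathbb R$ satisfy $\|\chi^{(i)}\|\le bn^{-i/2}$ for $i=1,2,3$. For every policy and every $t\le n$,*

$$|\mathbb E\chi(\hat S_t)-\Gamma_{t\hat\sigma^2}\chi(0)|\le\frac{Cb}{\sqrt n}\Big(1+\sum_{i\le t}\mathbb E\Big[\Delta_i+\frac{r_i}{\sqrt n}\Big]\Big).$$

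**Proof:** Put $\chi_i=\Gamma_{(t-i)\hat\sigma^2}\chi$ and $\Xi_i=\chi_i(\hat S_i)+\frac12k(s_{i+1})\chi_i''(\hat S_i)$. By Taylor's formula, the mean of $\Xi_i-\Xi_{i-1}$ given the history up to $x_i$ is

$$\chi_i'(\hat S_{i-1})\Delta_i+\tfrac12\chi_i''(\hat S_{i-1})w_i+O(bn^{-3/2}).$$

Sum over $i$. The two boundary terms containing $k$ are $O(b/n)$. □

The next lemma measures the effect of changing a single decision.

**Lemma 4.2.** *Let $W$ have three bounded derivatives in $y$, and fix $y$ and $j\ge1$. Put*

$$a_i=\pi\big(\partial^iW(\cdot,y)\big),\qquad \bar a_i=\pi\Big(\sup_{|z|\le(j+1)M}|\partial^iW(\cdot,y+z)|\Big),$$

*and $\nu=j^2\theta^j\big(\operatorname{sp}W(\cdot,y)+\|\partial W\|+\|\partial^2W\|\big)$. Then $(\hat L_x-\hat L)\hat L^jW(s,y)$ has both of the expansions*

$$a_1\Delta+O\big(r(j^2\bar a_2+\nu)\big), \tag{4.4}$$

$$a_1\Delta+\tfrac12a_2w+O\big(j\bar a_2\Delta+r(j^3\bar a_3+\nu)\big). \tag{4.5}$$

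**Proof:** Write a quadratic polynomial in the increment $z$ as $R_0(s)+R_1(s)z+\frac12R_2(s)(z^2+k(s))$. Applying $\hat L$ replaces its coefficients by

$$R_2^+=PR_2,\qquad R_1^+=PR_1+\mathbb E[\hat YR_2(s')],$$

$$R_0^+=PR_0+\mathbb E[\hat YR_1(s')]+\tfrac12\mathbb E\big[(\hat Y^2+k(s')-k(s))R_2(s')\big],$$

where the expectations are conditional on $(s,x^*(s))$. In every state, $\mathbb E\hat Y=0$ and $\mathbb E[\hat Y^2+k(s')-k(s)]=\hat\sigma^2$. Consequently

$$\operatorname{sp}R_i^+\le\theta\operatorname{sp}R_i+C\sum_{l>i}\operatorname{sp}R_l. \tag{4.6}$$

Moreover, $\pi R_2^+=\pi R_2$, $\pi|R_2^+|\le\pi|R_2|$ and $|\pi R_1^+-\pi R_1|\le M\pi|R_2|$.

Start from the second-order Taylor polynomial of $W$ at $y$. After $j$ steps it becomes

$$\text{const}+\big(a_1+O(j\bar a_2)\big)z+\tfrac12a_2(z^2+k),$$

with coefficients independent of $s$, plus a polynomial with coefficients $O(\nu)$. At $z=0$ the operator $\hat L_x-\hat L$ sends $1$, $z$ and $z^2+k$ to $0$, $\Delta$ and $w$.

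Since $P^j(s,\cdot)\le C\pi$, the image of the Taylor remainder under $\hat L^j$ is $O(j^3\bar a_3)$ on $|z|\le M$, and so is its derivative. Now (4.2) gives (4.5). Starting from the first-order Taylor polynomial gives (4.4). □

We always take $j=\lceil\log^2(2n)\rceil$. In each application $\nu$ is then smaller than any power of $1/n$.

**Proposition 4.3.** *Let $\psi$ be $\kappa$-Lipschitz, and put $U_n=L^n\psi$ and $u_n=\Gamma_{n\sigma^2}\psi$.*

*(a) We have $\|U_n-u_n\|\le C$ and*

$$(L_x-L)U_{n-1}=u_n'\Delta+\tfrac12u_n''w+\tilde O(n^{-1/2})\big(\Delta+r/\sqrt n\big).$$

*(b) For bounded $G$, $\ |(L_x-L)L^{n-1}G|\le\tilde O(1)\,\|G\|\,(\Delta/\sqrt n+r/n)$.*

*(c) If $\psi$ is nondecreasing, every policy satisfies $\mathbb E\psi(y+S_n)\ge u_n(y)-\tilde O(n^{1/2-\beta})$.*

**Proof:** For bounded $n$ the claims follow from (4.2) and the Lipschitz property, so we assume $n>j$. Let $\chi=\Gamma_{n\sigma_0^2}\psi$. Then $\|\chi^{(i)}\|\le C_in^{(1-i)/2}$ for $i\ge1$, and $U_n=\hat L^n\chi$.

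(a) Lemma 4.1 gives $\|U_n-u_n\|\le C$. Take $W=\hat L^{n-1-j}\chi$. Lemma 4.1 applied to $\chi'$ and $\chi''$ gives $a_1=u_n'+\tilde O(n^{-1/2})$ and $a_2=u_n''+\tilde O(1/n)$. Now use (4.5).

(b) Apply (4.4) to $W=\hat L^{n-1-j}\Gamma_{n\sigma_0^2}G$.

(c) The function $W$ of part (a) has $\partial W\ge0$ and $|\partial^3W|\le C/n$. Taylor's formula for $\partial W$ then implies $|\partial^2W|^2\le C\,\partial W/n$. Hence $\bar a_2\le C\sqrt{a_1/n}+Cj/n$. Since $a_1^{1/2}\le Ca_1^{1/\bar m}$, (4.4) and (4.1) give

$$(L_x-L)U_{n-1}\ge a_1r^{\bar m}/C-\tilde O(n^{-1/2})\,a_1^{1/\bar m}r-\tilde O(1/n)\ge-\tilde O(n^{-1/2-\beta}).$$

Insert this bound in the identity

$$\mathbb E\psi(y+S_n)-U_n(s_1,y)=\sum_{t=1}^n\mathbb E\big[(L_{x_t}-L)U_{n-t}(s_t,y+S_{t-1})\big].\qquad\square$$

## 5 Re-solved decisions

Fix $\rho\in\mathcal R_\kappa$, a rolling or credible plan, a number $n$ of remaining stages and a state $s$. Let $X$ be the cost that the decision maker foresees. For a rolling plan, it is the cost of the optimal policy in Definition 2.1. For a credible plan, it is the cost of using $\delta_n,\dots,\delta_1$. Because of the last Gaussian term, $F_X$ is continuous and strictly increasing.

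### 5.1 Reduction to an expected value

**Lemma 5.1.** *There is a $\phi$ active at $X$ such that $\mathbb E\psi_{\phi,X}(X)\le\mathbb E\psi_{\phi,X}(X')$ for every cost $X'$ with which $X$ is compared in Definition 2.1.*

**Proof:** The competing laws form a convex set. Fix $X'$. Let $X_\tau$ have distribution function $(1-\tau)F_X+\tau F_{X'}$, and let $\phi_\tau$ be active at $X_\tau$. By optimality and (2.2),

$$0\le\rho(X_\tau)-\rho(X)\le\rho_{\phi_\tau}(X_\tau)-\rho_{\phi_\tau}(X)\le\tau I(\phi_\tau,X'),$$

where $I(\phi,X')=\int\phi(F_X)(F_X-F_{X'})\,dz$.

For monotone functions, convergence in $L^1$ implies convergence outside a countable set. Since $F_X$ is strictly increasing, $I$ is continuous in $\phi$. A limit point of $\phi_\tau$ as $\tau\downarrow0$ is therefore active at $X$ and has $I(\phi,X')\ge0$.

The active set is convex and compact, and $I$ is affine in $\phi$ and in $F_{X'}$. The minimax theorem (Fan, 1953) gives $\max_\phi\inf_{X'}I=\inf_{X'}\max_\phi I\ge0$, with the maxima taken over the active set. □

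Fix this $\phi$ and put $\psi=\psi_{\phi,X}$. Note that $\mathbb E\psi'(X)=\int_0^1\phi=1$. Define $V_0=\psi$ and

$$V_i=\min_xL_xV_{i-1}\quad\text{(rolling)},\qquad V_i=L_{\delta_i}V_{i-1}\quad\text{(credible)}.$$

Lemma 5.1 and dynamic programming show that, in both cases,

$$\mathbb E\psi(X)=V_n(s,0),\quad\text{and }\delta_n(\cdot\mid s)\text{-almost every }x\text{ minimizes }L_xV_{n-1}(s,0). \tag{5.1}$$

### 5.2 Regularity of the value functions

Let $U_i$ and $u_i$ be as in Proposition 4.3, and put $G_i=LV_{i-1}-V_i$.

**Lemma 5.2.** *For both kinds of plan:*

*(a) $\|V_i-u_i\|=\tilde O(i^{1/2-\beta})$;*

*(b) $u_n'(0)=1+\tilde O(n^{-\beta/2})$;*

*(c) $|G_{i+1}(\cdot,y)|=\tilde O(i^{-1/2-\beta})$ whenever $u_i'(y)\ge1/4$.*

**Proof:** We begin with a consequence of (a). Suppose that at some point $(s',y)$,

$$V_i(s',y+z)\le V_i(s',y)+az+ez^2\quad\text{for all }z,\qquad e=C/\sqrt i. \tag{5.2}$$

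Convexity of $u_i$ and (a) give $(u_i'(y)-a)z\le ez^2+\tilde O(i^{1/2-\beta})$. Taking $z=\pm i^{(1-\beta)/2}$ yields

$$a=u_i'(y)+\tilde O(i^{-\beta/2}). \tag{5.3}$$

*Rolling plans, (a) and (b).* Part (a) follows from $V_i\le U_i$ and Proposition 4.3.

Each $V_i$ is nondecreasing and $\kappa$-Lipschitz in $y$. By (2.1), $\operatorname{sp}V_{i+1}(\cdot,y)\le\theta\operatorname{sp}V_i(\cdot,y)+C$, so these spans are bounded. Run an optimal feedback policy for $V_i$ from $(s',y)$. Its value process is a martingale whose increments have bounded second moments. Hence $\operatorname{Var}\psi(y+S_i)\le Ci$.

Express the decisions of this policy as functions of the past states and noises. Starting from $y+z$, use the same functions with each $\epsilon_t$ replaced by $\epsilon_t+z/(\sigma_0i)$. The Gaussian change of measure gives

$$V_i(s',y+z)\le\mathbb E\big[\psi(y+S_i)e^{\tau N-\tau^2/2}\big],\qquad N=\frac1{\sqrt i}\sum_{t\le i}\epsilon_t,\quad\tau=\frac z{\sigma_0\sqrt i}.$$

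The variable $e^{\tau N-\tau^2/2}-1-\tau N$ has mean zero and variance $e^{\tau^2}-1-\tau^2$, which is at most $\tau^4$ for $|\tau|\le1$. The Cauchy–Schwarz inequality gives (5.2) for $|z|\le\sigma_0\sqrt i$, with some $a$. Necessarily $a\in[0,\kappa]$, and the Lipschitz bound extends (5.2) to all $z$ after enlarging $C$.

Thus $V_i(s',y)-ey^2$ is concave in $y$. It follows that (5.2) holds with the slope of any differentiable function that touches $V_i(s',\cdot)$ from above at $y$. The function $z\mapsto\mathbb E\psi(z+X)$ touches $V_n(s,\cdot)$ from above at $0$ and has slope 1 there. So (5.3) gives (b).

*Rolling plans, (c).* For bounded $i$ this follows from (a), so let $i$ be large and $j=\lceil\log^2(2i)\rceil$. Jensen's inequality gives $V_1\ge V_0$, and hence $V_i\le V_{i+1}\le LV_i$.

Write $V(s',z)=V_i(s',y+z)$ and let $a(s')$ be its right derivative at $z=0$. Consider the risk-neutral chain started from $\pi$, and put

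$$\bar a=\pi a,\qquad\omega=\pi|a-\bar a|,\qquad b=\mathbb E_\pi[(a(s_{j+1})-\bar a)S_j].$$

Since $P(s',\cdot)\ge g_0^2\pi$, the operator $P$ contracts centered functions in $L^1(\pi)$ by the factor $1-g_0^2$. Summing over the terms of $S_j$ gives $|b|\le C\omega$.

Apply $L^j$ to (5.2). By (4.6), the affine part becomes $\alpha+\bar az+O(j\theta^j)(1+|z|)$, where $\alpha=\pi V(\cdot,0)+b$. Since $V\le L^jV$, there is a constant $C_1$ such that

$$R(s',z):=\alpha+\bar az+2e(z^2+C_1j)-V(s',z)\ge0 .$$

From $V\le L^lV$ we also obtain

$$\pi\big(L^lR(\cdot,0)\big)\le C\omega+Cej\qquad(l\le j). \tag{5.4}$$

On the other hand, (5.2) gives $R(s',z)\ge R(s',0)+(\bar a-a(s'))z$. As $R\ge0$, we have $R(s',z)\ge\big((\bar a-a(s'))z\big)_+$. The sum $S_j$ contains a normal term of variance $j\sigma_0^2$ that is independent of the states. Therefore

$$\pi\big(L^jR(\cdot,0)\big)\ge\tfrac12\big(\omega\sigma_0\sqrt j\,\mathbb E|N|-|b|\big).$$

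For large $j$, comparison with (5.4) forces $\omega\le Cej$.

Now (4.3) and (5.4) with $l=2$ give $|(L_x-L)R(\cdot,0)|\le Cejr$. Hence

$$(L_x-L)V_i(\cdot,y)\ge\bar a\Delta-Cejr .$$

If $u_i'(y)\ge1/4$, then $\bar a\ge1/5$ by (5.3). Since $G_{i+1}=\max_x(L-L_x)V_i\ge0$, part (c) follows from (4.1).

*Credible plans.* Let $v_l(s')$ be the expected cost of the last $l$ stages of the plan. By (2.1), $\operatorname{sp}v_l\le C$. For the moment let $\psi$ be any $\kappa$-Lipschitz function. Fix $i$ and $y$, and put

$$W_l=\hat L_{\delta_l}\cdots\hat L_{\delta_1}\Gamma_{i\sigma_0^2}\psi .$$

Then $W_i=V_i$, $\hat L_xW_{i-1}=L_xV_{i-1}$ and $\|\partial^2W_l\|\le C/\sqrt i$.

At the point $y$ we have $\partial W_l=P_{\delta_l}\partial W_{l-1}+O(i^{-1/2})$. By (2.1), there are numbers $a_l$ with $\partial W_l=a_l+O(i^{-1/2})$ and $a_l-a_{l-1}=O(i^{-1/2})$. Taylor's formula then gives

$$W_l-a_{l-1}v_l=P_{\delta_l}(W_{l-1}-a_{l-1}v_{l-1})+O(i^{-1/2}).$$

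Using (2.1) again, $\operatorname{sp}(W_l-a_lv_l)=O(i^{-1/2})$. With (4.2) we conclude that

$$(L_x-L)V_{i-1}=\partial V_i\cdot\big[\Delta+(P_x-P)v_{i-1}\big]+O(r/\sqrt i). \tag{5.5}$$

For each pair $(i,s')$, apply (5.5) at $(s',0)$ with the function $\psi$ that Lemma 5.1 provides for that pair. Then $\partial V_i(s',0)=1$, so (5.1) implies

$$v_i=\min_x\{\Delta+P_xv_{i-1}\}+O(i^{-1/2}).$$

This minimum lies between $\min_xP_xv_{i-1}$ and $Pv_{i-1}$. Thus $\operatorname{sp}v_i\le\theta\operatorname{sp}v_{i-1}+C/\sqrt i$, and so $\operatorname{sp}v_i=O(i^{-1/2})$.

The term $(P_x-P)v_{i-1}$ in (5.5) can now be absorbed in the error. Comparison with $x^*$ shows that the decisions of $\delta_i$ satisfy $\Delta\le Cr/\sqrt i$, whence $\Delta+r/\sqrt i\le Ci^{-1/2-\beta}$.

Return to our fixed $\psi$. By (5.5), $\|G_i\|\le Ci^{-1/2-\beta}$, which proves (c). Summing these bounds and using Proposition 4.3(a) proves (a). Finally, (5.2) holds with $a=\partial V_i$, so (5.3) proves (b). □

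The next lemma explains why only the number $\rho(N)$ matters.

**Lemma 5.3.** *We have $\sigma\sqrt n\,u_n''(0)=c+O(n^{-\beta/6})$.*

**Proof:** We may assume that $n$ is large. Let $F$ be the distribution function of $\bar X=X/(\sigma\sqrt n)$, and let $\varepsilon=n^{-\beta/3}$. Apply Proposition 4.3(c) to a function whose derivative at $\sigma\sqrt n\,z$ is the indicator of $F(z)>\Phi(z)$. This gives

$$\int(F-\Phi)_+\,dz=O(\varepsilon^2). \tag{5.6}$$

Since $F$ is monotone and $\Phi$ is Lipschitz, it follows that $F\le\Phi+C\varepsilon$.

Thus $\phi(F(N))$ and $\phi(\Phi(N))$ are both bounded above by $\phi(\min\{1,\Phi(N)+C\varepsilon\})$. All three variables have mean $1+O(\varepsilon)$; for the first, this is Lemma 5.2(b). Hence

$$\mathbb E|\phi(F(N))-\phi(\Phi(N))|=O(\varepsilon). \tag{5.7}$$

By the Cauchy–Schwarz inequality,

$$\sigma\sqrt n\,u_n''(0)=\mathbb E[N\phi(F(N))]=\rho_\phi(N)+O(\sqrt\varepsilon).$$

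Clearly $\rho_\phi(N)\le c$. For the converse, (2.2) and (5.6) give $\rho_\phi(\bar X)=\rho(\bar X)\ge c-O(\varepsilon^2)$. By (2.2) again, it suffices to prove

$$\int\phi(\Phi)(\Phi-F)_+\,dz=O(\sqrt\varepsilon). \tag{5.8}$$

By (5.1) and Lemma 5.2(a), $\int\phi(F)(\Phi-F)\,dz=O(\varepsilon^2)$. Together with (5.6), this gives $\int\phi(F)(\Phi-F)_+\,dz=O(\varepsilon^2)$. Put $z_0=\sqrt{\log(1/\varepsilon)}$ and split the integral in (5.8) into three parts.

- On $|z|\le z_0$, replacing $\phi(\Phi)$ by $\phi(F)$ costs at most $Ce^{z_0^2/2}\varepsilon=C\sqrt\varepsilon$, by (5.7).
- On $z<-z_0$, the integral is at most $\kappa\int_{-\infty}^{-z_0}\Phi=O(\sqrt\varepsilon)$.
- On $z>z_0$, we have $\phi(F(z))\ge\mathbb E\phi(F(N))-\kappa\,\mathbb P(N>z_0)\ge1/2$, so $\phi(\Phi)\le2\kappa\,\phi(F)$.

This proves (5.8). □

### 5.3 The first-stage decision

We can now justify the heuristic of Section 3.

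**Theorem 5.4.** *Assume (A1) and (A2). There are $C$ and $n_0$, depending only on the model and on $\kappa$, with the following property. Take any $\rho\in\mathcal R_\kappa$, any rolling or credible plan, any $n\ge n_0$ and any state $s$. Then $\delta_n(\cdot\mid s)$-almost every decision minimizes over $\mathcal X$ a function*

$$\Delta(s,x)+\frac{\gamma_n}2w(s,x)+E_{n,s}(x),\qquad|E_{n,s}(x)|\le Cn^{-\beta/6}\Big(\Delta(s,x)+\frac r{\sqrt n}\Big).$$

**Proof:** By (5.1), it suffices to show that $(L_x-L)V_{n-1}(s,0)$ has this form. Proposition 4.3(a) and Lemmas 5.2(b) and 5.3 show that $(L_x-L)U_{n-1}(s,0)$ does. It remains to control $D_i=U_i-V_i$.

Since $D_i=LD_{i-1}+G_i$, we have

$$D_{n-1}=L^lD_{n-1-l}+\sum_{i=1}^lL^{i-1}G_{n-i},\qquad l=\lceil n^{1-\beta/2}\rceil .$$

Apply $L_x-L$ at $(s,0)$. By Proposition 4.3(b) and Lemma 5.2(a), the first term contributes

$$\tilde O(n^{1/2-\beta})\big(\Delta/\sqrt l+r/l\big)=\tilde O(n^{-\beta/2})\big(\Delta+r/\sqrt n\big).$$

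Split each $G_{n-i}$ into its parts inside and outside the interval $J=\{|y|\le n^{1/2-\beta/8}\}$. For $y\in J$ and $i\le l$,

$$u_{n-i-1}'(y)=u_n'(0)+O(n^{-\beta/8})\ge1/4 .$$

By Lemma 5.2(c) and Proposition 4.3(b), the inner parts contribute

$$\tilde O(n^{-1/2-\beta})\sum_{i\le l}\big(\Delta/\sqrt i+r/i\big)=\tilde O(n^{-\beta})\big(\Delta+r/\sqrt n\big).$$

For the outer parts, use $\|G_{n-i}\|\le Cn$ and (4.3). Under the risk-neutral policy, $S_{i+1}$ is a martingale with uniformly sub-Gaussian increments. Hence $\mathbb P(S_{i+1}\notin J)\le2\exp(-n^{\beta/4}/C)$ for $i\le l$. The outer parts therefore contribute at most $Crn^2\exp(-n^{\beta/4}/C)$. □

For rolling plans the proof uses only the single problem $(\mathcal P_n)$. It thus remains valid when the risk measure changes from one re-solve to the next.

**Corollary 5.5.** *If $m=1$, the decisions of $\delta_n$ equal $x^*(s)$ for all large $n$. If $m>1$, they satisfy, for all $n$,*

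$$\Delta+\frac r{\sqrt n}\le Cn^{-q/2},\qquad\Delta+\frac{\gamma_n}2w\le\min_x\Big\{\Delta+\frac{\gamma_n}2w\Big\}+Cn^{-q/2-\beta/6}. \tag{5.9}$$

*If (A3) holds and $\rho\ne\mathbb E$, then uniformly in $s$,*

$$\Delta=\big((q-1)K(s)+o(1)\big)\gamma_n^q,\qquad\tfrac12w=-\big(qK(s)+o(1)\big)\gamma_n^{q-1}. \tag{5.10}$$

**Proof:** Comparison with $x^*$ in Theorem 5.4 gives $c_0r^m\le\Delta\le Cr/\sqrt n$. This proves the claim for $m=1$ and the first bound in (5.9). An exact minimizer of $\Delta+\gamma_nw/2$ obeys the same bound, and comparison with it gives the second. Small values of $n$ are covered by enlarging $C$.

Under (A3) it follows that $\Delta+\gamma_nw/2=-(K+o(1))\gamma_n^q$. For each fixed $\tau>0$ we also have $\Delta+\tau\gamma_nw/2\ge-(K\tau^q+o(1))\gamma_n^q$. Subtract these relations, divide by $(\tau-1)\gamma_n^q$, and let $\tau$ tend to 1 from each side after $n\to\infty$. This gives the formula for $w$, and then the one for $\Delta$. □

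## 6 The cost of inconsistency

### 6.1 Evaluating a plan

For a plan run over $T$ stages, put

$$A=\sum_{t\le T}\mathbb E\Delta_t,\qquad B=\sum_{t\le T}\mathbb Ew_t,\qquad\Lambda=1+A+T^{-1/2}\sum_{t\le T}\mathbb Er_t .$$

**Proposition 6.1.** *(a) Let $\psi$ be $\kappa$-Lipschitz, or Borel with $|\psi|\le\sqrt T$, and let $u_T=\Gamma_{T\sigma^2}\psi$. For every plan,*

$$\mathbb E\psi(S_T)-\mathbb E\psi(S_T^*)=u_T'(0)A+\tfrac12u_T''(0)B+\tilde O(\Lambda^2/\sqrt T).$$

*(b) If $\Lambda=\tilde O(T^{1/2-\beta})$, then every $\rho'\in\mathcal R_\kappa$ satisfies*

$$\rho'(S_T)-\rho'(S_T^*)=A+\frac{\rho'(N)}{2\sigma\sqrt T}B+O(\Lambda T^{-\beta/6}).$$

**Proof:** (a) Put $\chi=\Gamma_{T\sigma_0^2}\psi$, so that $\|\chi^{(i)}\|\le C_iT^{(1-i)/2}$ for $i\ge1$. Let $\chi_t=\Gamma_{(T-t)\hat\sigma^2}\chi$ and $j=\lceil\log^2(2T)\rceil$. A plan does not react to the noises $\epsilon_t$. The left side therefore equals

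$$\sum_{t\le T}\mathbb E\big[(\hat L_{x_t}-\hat L)\hat L^{T-t}\chi(s_t,\hat S_{t-1})\big].$$

For $T-t\ge j$, Lemma 4.1 and (4.5) show that the expression in brackets is

$$\chi_t'(\hat S_{t-1})\Delta_t+\tfrac12\chi_t''(\hat S_{t-1})w_t+\tilde O(T^{-1/2})\big(\Delta_t+r_t/\sqrt T\big).$$

For each of the last $j$ stages, Taylor's formula gives the same main terms with error $\tilde O(T^{-1/2})$.

Replace $\hat S_{t-1}$ by $\hat S_{t'}$, where $t'=(t-1-j)_+$. All errors so far add up to $\tilde O(\Lambda/\sqrt T)$. By (2.1), the conditional means of $\Delta_t$ and $w_t$ given the first $t'$ stages differ from their means by $O(\theta^j)$. The expectations thus factor, up to a negligible error. Finally, Lemma 4.1 gives

$$\mathbb E\chi_t'(\hat S_{t'})=u_T'(0)+\tilde O(\Lambda/\sqrt T),\qquad\mathbb E\chi_t''(\hat S_{t'})=u_T''(0)+\tilde O(\Lambda/T).$$

Summing over $t$ proves (a).

(b) Let $\varepsilon=T^{-\beta/3}$, and let $F$ be the distribution function of either $S_T/(\sigma\sqrt T)$ or $S_T^*/(\sigma\sqrt T)$. Lemma 4.1, applied to $\Gamma_{T\sigma_0^2}\psi$ for all 1-Lipschitz $\psi$, gives $\int|F-\Phi|=O(\varepsilon^2)$. Hence $\|F-\Phi\|=O(\varepsilon)$, and (5.7) holds for every $\phi$. If $\phi$ is active for $\rho'$ at either cost, we also have $\rho_\phi(N)=\rho'(N)+O(\varepsilon^2)$.

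For such a $\phi$, both $\psi_{\phi,S_T}$ and $\psi_{\phi,S_T^*}$ therefore satisfy

$$u_T'(0)=1+O(\varepsilon),\qquad\sigma\sqrt T\,u_T''(0)=\rho'(N)+O(\sqrt\varepsilon).$$

For the upper bound, take $\phi$ active at $S_T$ and apply (2.2) and part (a) to $\psi_{\phi,S_T^*}$. For the lower bound, exchange the roles of $S_T$ and $S_T^*$. □

### 6.2 The cubic threshold

The following is our main result. It allows the implemented cost to be judged by a measure $\rho'$ different from the one used for planning.

**Theorem 6.2.** *Assume (A1) and (A2), and assume (A3) if $m>1$. Let $\rho,\rho'\in\mathcal R_\kappa$ with $\rho\ne\mathbb E$. Let $S_T$ be the cost of any rolling or credible plan for $\rho$, from any initial state, and put $\mathcal L_T=\rho'(S_T)-\rho'(S_T^*)$. Then, as $T\to\infty$:*

*(i) If $1\le m<2$, then $\mathcal L_T$ is bounded and $\liminf\mathcal L_T\ge0$. The inequality is strict if $m>1$.*

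*(ii) If $m=2$, then*

$$\mathcal L_T=(1+o(1))\,\frac{\bar K\,\rho(N)^2}{\sigma^2}\,\log T .$$

*(iii) If $m>2$, then*

$$\mathcal L_T=\Big(\frac2{m-2}-\frac{2m}{2m-3}\,\frac{\rho'(N)}{\rho(N)}+o(1)\Big)\,\bar K\Big(\frac{\rho(N)}\sigma\Big)^qT^{\frac{m-2}{2m-2}} .$$

*For $\rho'=\rho$, the constant in parentheses in (iii) is*

$$\frac{2(m-1)(3-m)}{(m-2)(2m-3)}.$$

*Hence, for all large $T$, $\rho(S_T)>\rho(S_T^*)$ if $1<m<3$, and $\rho(S_T)<\rho(S_T^*)$ if $m>3$.*

**Proof:** By Corollary 5.5, $\Lambda$ is $O(1)$, $O(\log T)$ and $O(T^{1-q/2})$ in the three cases. In the last case $1-q/2=1/2-\beta$. So Proposition 6.1(b) applies.

(i) Here $\sum_t\mathbb Er_t=o(\sqrt T)$, and thus $\mathcal L_T=A+o(1)$. Suppose $m>1$, and fix $n$ so large that (5.10) makes the $\pi$-average of $\Delta$ under $\delta_n$ positive. For $T>n$, the law of the state at which $\delta_n$ is used dominates $g_0^2\pi$. Hence $A$ is bounded away from zero.

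For (ii) and (iii), let $\tau_t$ be the total variation distance between the law of $s_t$ and $\pi$. Then $\tau_{t+1}\le\theta\tau_t+C\,\mathbb Er_t$. Therefore

$$\mathbb EK(s_t)\to\bar K\quad\text{as }\min(t,T-t)\to\infty. \tag{6.1}$$

Together with (5.10), this gives

$$A\sim(q-1)\bar K\sum_{n\le T}\gamma_n^q,\qquad\tfrac12B\sim-q\bar K\sum_{n\le T}\gamma_n^{q-1}.$$

(ii) Since $q=2$, we have $A\sim\bar K(c/\sigma)^2\log T$ and $B=O(\sqrt T)$.

(iii) Since $q<2$, the two sums are asymptotic to $\frac2{2-q}T\gamma_T^q$ and $\frac2{3-q}T\gamma_T^{q-1}$. It remains to note that

$$\frac{2(q-1)}{2-q}=\frac2{m-2},\qquad\frac{2q}{3-q}=\frac{2m}{2m-3}.\qquad\square$$

Rolling and credible plans have the same leading terms in (ii) and (iii). Anticipating one's later decisions therefore does not remove the loss.

**Remark 2:** Suppose that the model is instead re-solved over a moving window of fixed length $n$, so that the same rule $\delta_n$ is used in every stage. Under (A3), with $\rho\ne\mathbb E$ and $n$ large, the argument for (i) shows that $\mathbb ES_T$ grows linearly in $T$. Since $\rho(S_T)\ge\mathbb ES_T$ and $\rho(S_T^*)=O(\sqrt T)$, the loss is then at least linear, for every $m>1$.

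### 6.3 Stochastic dominance

In the smooth case the comparison extends to the distribution functions, on a range that carries asymptotically all of the probability.

**Corollary 6.3.** *Under the assumptions of Theorem 6.2(ii), for all large $T$,*

$$\mathbb P(S_T>\eta)>\mathbb P(S_T^*>\eta)\qquad\text{whenever }|\eta|\le\sigma\sqrt{\tfrac12T\log T}.$$

**Proof:** Put $z=\eta/(\sigma\sqrt T)$ and apply Proposition 6.1(a) to $\psi=\sqrt T\,\mathbf 1_{(\eta,\infty)}$. The difference of the two probabilities is

$$\frac{\Phi'(z)}{\sigma\sqrt T}\Big(A+\frac{zB}{2\sigma\sqrt T}\Big)+\tilde O(1/T).$$

Here $A$ is positive and of order $\log T$, while $zB/\sqrt T=O(\sqrt{\log T})$ and $\Phi'(z)\ge T^{-1/4}/\sqrt{2\pi}$. □

### 6.4 Changing risk aversion over time

Homem-de-Mello and Pagnoncelli (2016) regard stage-dependent risk aversion as a modeling advantage. It can also be used to repair re-solving. A *schedule* assigns a measure $\rho_{n,T}\in\mathcal R_\kappa$ to each $n\le T$. With $n$ stages left, the decision maker solves $(\mathcal P_n)$ for $\rho_{n,T}$ and implements its first decision, selected by a rule as before.

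**Theorem 6.4.** *Assume (A1)–(A3) with $m\ge2$, and let $\rho\in\mathcal R_\kappa$ with $\rho\ne\mathbb E$. Every schedule satisfies*

$$\rho(S_T)-\rho(S_T^*)\ge-(1+o(1))\,\bar K\Big(\frac{\rho(N)}\sigma\Big)^qT^{\frac{m-2}{2m-2}},$$

*and equality holds for the schedule*

$$\rho_{n,T}=\big(1-\sqrt{n/T}\big)\,\mathbb E+\sqrt{n/T}\,\rho . \tag{6.2}$$

**Proof:** The constants in (5.9) are uniform over $\mathcal R_\kappa$. Hence the bounds on $\Lambda$ and the limit (6.1) hold for every schedule. By Proposition 6.1(b),

$$\rho(S_T)-\rho(S_T^*)=\sum_{t\le T}\mathbb E\Big[\Delta_t+\frac{\gamma_T}2w_t\Big]+o(T\gamma_T^q).$$

By (A3), each bracket is at least $-(K(s_t)+o(1))\gamma_T^q$. With (6.1), this proves the lower bound.

For (6.2) we have $\rho_{n,T}(N)/(\sigma\sqrt n)=\gamma_T$. By (5.9), the bracket with $n$ stages left exceeds its minimum by at most $Cn^{-q/2-\beta/6}$. If $m>2$, these excesses add up to $o(T\gamma_T^q)$.

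If $m=2$, the bounds are summable. By dominated convergence, it suffices to show that the expected excess tends to zero for each fixed $n$. Let $X$ be the foreseen cost and $\Delta$ the value at its first decision. Then

$$\mathbb E\Delta\le\mathbb EX\le\rho_{n,T}(X)\le\rho_{n,T}(S_n^*)=\sqrt{n/T}\,\rho(S_n^*)\to0,$$

uniformly in the state. Since also $\gamma_T\to0$, the claim follows. □

For $m=2$, schedule (6.2) replaces the unbounded loss of Theorem 6.2 by a gain that converges to $\bar K\rho(N)^2/\sigma^2$. When $\rho$ is CVaR, it only requires changing the weight of a mean–CVaR objective at each re-solve.

## 7 Conclusions

For the class of problems studied here, we have determined what inconsistency costs a decision maker who re-solves. To leading order, she behaves like a mean–variance optimizer whose risk aversion grows as the end approaches. When variance can be reduced at first order, this is eventually worse than risk neutrality if the mean has growth order between one and three, and better if the order exceeds three. The smooth case lies on the unfavorable side, and a square-root schedule of risk weights reverses the comparison.

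The differences we compute are of smaller order than the risk premium $\rho(S_T^*)$, which is of order $\sqrt T$. At $m=3$ the leading term vanishes, and we have not determined the sign. Our proofs use the Gaussian term, the two-sided bound on the transition densities and the choice of terminal cost. Removing these assumptions, in particular for storage problems whose states move slowly, remains open.

## References

Bäuerle, N., Glauner, A., 2021. Minimizing spectral risk measures applied to Markov decision processes. Mathematical Methods of Operations Research 94, 35–69.

Bäuerle, N., Ott, J., 2011. Markov decision processes with Average-Value-at-Risk criteria. Mathematical Methods of Operations Research 74, 361–379.

Bertsekas, D. P., Shreve, S. E., 1978. Stochastic Optimal Control: The Discrete Time Case. Academic Press.

Bismut, J.-M., 1984. Large Deviations and the Malliavin Calculus. Birkhäuser.

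Chávez, C., Li, Y., 2026. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.

Chen, L., Zhou, X. Y., 2022. Naïve Markowitz policies. arXiv:2212.07516.

Fan, K., 1953. Minimax theorems. Proceedings of the National Academy of Sciences 39, 42–47.

Homem-de-Mello, T., Pagnoncelli, B. K., 2016. Risk aversion in multistage stochastic programming: a modeling and algorithmic perspective. European Journal of Operational Research 249, 188–199.

Kronborg, M. T., Steffensen, M., 2015. Inconsistent investment and consumption problems. Applied Mathematics and Optimization 71, 473–515.

Krylov, N. V., 1980. Controlled Diffusion Processes. Springer.

Kupper, M., Schachermayer, W., 2009. Representation results for law invariant time consistent functions. Mathematics and Financial Economics 2, 189–210.

Kusuoka, S., 2001. On law invariant coherent risk measures. Advances in Mathematical Economics 3, 83–95.

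Rudloff, B., Street, A., Valladão, D. M., 2014. Time consistency and risk averse dynamic decision models: definition, interpretation and practical consequences. European Journal of Operational Research 234, 743–750.

Schäl, M., 1975. On dynamic programming: compactness of the space of policies. Stochastic Processes and their Applications 3, 345–364.

Shapiro, A., 2012. Time consistency of dynamic risk measures. Operations Research Letters 40, 436–439.

Shapiro, A., 2013. On Kusuoka representation of law invariant risk measures. Mathematics of Operations Research 38, 142–152.

Strotz, R. H., 1955. Myopia and inconsistency in dynamic utility maximization. Review of Economic Studies 23, 165–180.

Zhang, J., 2023. Is a sophisticated agent always a wise one? arXiv:2304.12273.
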